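\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof and a Correction of Selection Consistency\\
for Gradient-Based Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse estimate of the gradient of a classifier selects variables without a
linear model. Kang and Shin (2021) proposed such an estimate in a reproducing
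kernel Hilbert space (RKHS), and stated a risk bound and a selection consistency
theorem. We show by counterexamples that both are false as printed, because
the penalty on the kernel coefficients controls the RKHS norm only up to a
factor $\sqrt n$. We then give a short proof of corrected statements. The
original estimator is selection consistent once this factor is inserted in the
condition on the adaptive weights, and it obeys the stated risk bound after
clipping. If the RKHS norm is penalized instead, neither change is needed.
These results follow from one inequality, whose only probabilistic input is
the Vapnik--Chervonenkis bound for intersections of two half-spaces.
\end{abstract}

\section{Introduction}
Variable selection asks which predictors a response depends on. In a linear
model the answer is the support of the coefficient vector, which the adaptive
LASSO \citep{zou} recovers. In a nonlinear model the partial derivatives take
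the place of the coefficients.

\citet{mw} estimated a classifier together with its gradient in an RKHS.
\citet{yx} made the gradient sparse by penalizing the RKHS norms of its
components, and \citet{ylw} used an adaptive penalty on the kernel coefficients
for selection in regression. Other methods penalize or threshold the
derivatives of a single fitted function \citep{hlw,hwl}.

\citet{ks}, hereafter KS, brought the coefficient penalty to binary
classification. Their main theorem is selection consistency, which they deduce
from a risk bound. The argument involves an intermediate classifier, an error
decomposition, Rademacher estimates over two function classes, a refinement of
the radius of these classes, and Theorems 15 and 23 and Lemma 25 of \citet{mw}.
We know of no other proof for this estimator.

In this article, we give a shorter argument that uses no result of those
papers. We do not prove the two statements exactly as printed, since they are
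false. We establish the following instead.
\begin{itemize}
\item With the estimator and the tuning of KS, selection is consistent under a
corrected condition on the weights. Under the printed condition, the
probability of correct selection can tend to zero.
\item The risk bound of KS holds for their estimator after clipping, under the
hypotheses on which their proof draws. Without clipping, the error can diverge
while the bound stays bounded.
\item With the RKHS norm in the penalty, which is the norm their proof needs to
control, the risk bound, both rates and selection consistency hold with no
clipping and with the printed condition on the weights.
\end{itemize}

The simplification comes from treating one sample point at a time. The
empirical error is an average of local linear risks, each with only $p+1$
parameters. After the loss is truncated, one Vapnik--Chervonenkis (VC) bound
controls all these risks at all parameter values. Selection consistency
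therefore needs neither a complexity bound for the RKHS nor a risk bound.

The separate ingredients are familiar. The local risks are those of local
likelihood \citep{th}, and \citet[Remark 1]{yx} note the link between gradient
learning and local linear fitting. Truncation and the reduction to level sets
are standard \citep{gkkw,vapnik}. Comparing a coefficient-penalized estimator
with an RKHS-penalized one is a device of \citet{wz} that KS also use; here an
explicit ridge fit suffices. Noise variables are excluded by the stationarity
argument of \citet{zou}, \citet{ylw} and KS. For the risk bound we discard the
boundary and the low-density region, as \citet{mw} do.

Section \ref{sec2} defines the estimator and Section \ref{sec3} states the
corrected theorems. Section \ref{sec4} presents the counterexamples, and
Section \ref{sec5} concludes. All proofs are in the Appendix. The proof of
selection consistency consists of Sections \ref{a1} and \ref{a3}.

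\section{Gradient learning for classification}\label{sec2}

\subsection{Large-margin Classifier}
Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of
$(X,Y)\in\RR^p\times\{-1,1\}$, with $p$ fixed. The predictor $X$ has support
$\calX$ and density $\rho$. For a loss $L\ge0$, put
\[
\zeta(x)=P(Y=1\mid X=x),\qquad \phi_x(t)=\zeta(x)L(t)+\{1-\zeta(x)\}L(-t).
\]
The target $f^*(x)$ minimizes $\phi_x$. It is the log-odds for the logistic
loss $\log(1+e^{-t})$, and $2\zeta(x)-1$ for the squared hinge loss
$(1-t)_+^2$. We write $F^*=(F_0^*,\dots,F_p^*)=(f^*,\nabla f^*)$. Sample and
population averages are denoted by $\Pn$ and $\PP$, the Euclidean norm by
$|\cdot|$, and the $L^2(\rho)$ norm by $\|\cdot\|$.

\subsection{Gradient-Based Formulation}
For $u\in\calX$ and $v=(v_0,v')\in\RR\times\RR^p$, let
$a_{u,v}(x)=v_0+v'^\top(x-u)$. With
$\omega_s(z)=s^{-(p+2)}e^{-|z|^2/(2s^2)}$, the local risk at $u$ and the
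empirical error of $F:\calX\to\RR^{p+1}$ are
\[
\hat Q_u(v)=\frac1n\sum_{i=1}^n\omega_s(x_i-u)L\{y_ia_{u,v}(x_i)\},
\qquad \hE(F)=\frac1n\sum_{j=1}^n\hat Q_{x_j}\{F(x_j)\}.
\]
Let $\HK$ be the RKHS of a kernel $K$. The estimator $\hat F=(\hat f,\hat g)$
is any minimizer over $\HK^{p+1}$ of
\begin{equation}\label{est}
\hE(F)+\lambda J(F),\qquad
J(F)=\frac{\theta_0}{2}N(F_0)^2+\sum_{\ell=1}^p\theta_\ell N(F_\ell).
\end{equation}
We treat two choices of $N$ together, each with a scale factor $\nu$.
\begin{itemize}
\item[(C)] The coefficient norm
$N(h)=\inf\{|\alpha|:h=\sum_i\alpha_iK(\cdot,x_i)\}$, where
$\inf\emptyset=\infty$, with $\nu=\sqrt n$. This gives the estimator of KS.
\item[(H)] The Hilbert norm $N(h)=\|h\|_K$, with $\nu=1$.
\end{itemize}
If $K(x,x)=1$, the kernel matrix $\mathbf K$ has trace $n$. Hence in both cases
\begin{equation}\label{nu}
\|h\|_\infty\le\|h\|_K\le\nu N(h).
\end{equation}

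\section{Asymptotic Analysis}\label{sec3}
Let $\calA^*=\{1,\dots,p_0\}$ index the informative predictors, and let
$\hat\calA=\{\ell\ge1:\hat F_\ell\ne0\}$. In case (C) this is the set of
nonzero coefficient blocks. We use the following conditions.
\begin{itemize}
\item[A1.] $\calX$ is compact, and
$|f^*(x)-a_{u,F^*(u)}(x)|\le c_1|x-u|^2$ for $x,u\in\calX$.
\item[A2.] $|\rho(x)-\rho(u)|\le c_2|x-u|^\tau$ on $\calX$, where
$0<\tau\le1$.
\item[A3.] $(L')^2\le c_LL$. Either $L$ is the squared hinge loss, or $L$ is
$C^2$ with $L'<0<L''$, as is the logistic loss.
\item[A4.] $K(x,x)=1$ on $\calX$, and $F^*\in\HK^{p+1}$.
\item[A5.] $\theta_\ell\ge c_4>0$ for all $\ell$, and $\theta_\ell\le c_5$ for
$0\le\ell\le p_0$.
\item[A6.] $\|F_\ell^*\|>0$ for $1\le\ell\le p_0$, and $F_\ell^*\equiv0$ for
$\ell>p_0$.
\item[A7.] (For the risk bound only.)
$P\{\operatorname{dist}(X,\partial\calX)<t\}\le c_3t$ for $t>0$. For the
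squared hinge loss, also $\sup|f^*|<1$.
\end{itemize}

A1--A6 follow the numbering of KS. A1 is the form in which they use their bound
on the Hessian. A3 covers the two losses to which they restrict attention, and
for which their selection theorem is stated. The inclusion $F^*\in\HK^{p+1}$ is
assumed in their proof, although not in their list. A7 is not in their list
either. It supplies the boundary condition and the curvature required by the
comparison theorem that they quote from \citet{mw}. Their A5 also contains the
growth condition
\begin{equation}\label{ksw}
s^{p+2}\lambda\min_{\ell>p_0}\theta_\ell\to\infty,
\end{equation}
and their tuning is
\begin{equation}\label{tune}
s=n^{-1/\{k(p+2+2\tau)\}},\qquad\lambda=s^{2\tau},
\end{equation}
with $k=3$ for the logistic loss and $k=4$ for the squared hinge loss.

Throughout, $s,\lambda\in(0,1]$ and $0<\eta<1/2$. The positive constants $c$
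and $C$, and those implicit in $\lesssim$, do not depend on $n,s,\lambda,\eta$.
Define
\[
\psi(v)=\min(1,|v|^2),\qquad \Lambda=\log\frac2\eta,\qquad
\Delta=\frac{\sqrt\Lambda}{\sqrt n\,s^{p+2}}.
\]
Put $B=s^2+\Delta$ in case (C) and $B=s^2+\Delta+\lambda$ in case (H), and let
$\beta=B/\lambda$.

\begin{theorem}\label{risk}
Assume A1--A7 and $s^2\le\lambda$. With probability at least $1-\eta$,
\begin{align*}
\PP\,\psi(\hat F-F^*)&\le C\bigl(s^\tau+s^{-\tau}B+\sqrt\beta\bigr)
&&\text{in case (C)},\\
\|\hat F-F^*\|^2&\le C\beta^2\min\{1,\ s^\tau+s^{-\tau}B\}
&&\text{in case (H)}.
\end{align*}
\end{theorem}

KS express their bound through two quantities $R$ and $\mathscr E(s,\lambda)$.
Dropping positive terms from their definitions leaves
\begin{equation}\label{RE}
R^2\gtrsim1+\frac{(\lambda s^{p+2})^{-1/2}+R\Lambda}{\sqrt n\,\lambda s^{p+2}},
\qquad
\mathscr E(s,\lambda)\gtrsim\lambda+\frac{R\Lambda}{\sqrt n\,s^{p+2}}.
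\end{equation}
Indeed, their $L_R$ and $M_R$ are the Lipschitz constant and the maximum of $L$
on an interval containing $[-R,R]$, so $L_R\ge|L'(0)|$ and $M_R\ge|L'(0)|R$.
In case (H), put $\check F=\hat F$. In case (C), obtain $\check F$ by clipping
each component of $\hat F$ to a fixed bounded interval that contains the ranges
of all the $F^*_\ell$.

\begin{corollary}\label{cor}
Assume A1--A7.
\begin{itemize}
\item[(i)] If $s<\lambda$, and $R>0$ and $\mathscr E$ satisfy \eqref{RE}, then
with probability at least $1-\eta$,
\[
\|\check F-F^*\|^2\le C\{R^2s^\tau+Rs^{-\tau}\mathscr E(s,\lambda)\}.
\]
\item[(ii)] Choose \eqref{tune}, and in case (C) suppose $s\le\lambda$, that
is, $\tau\le1/2$. Then with probability at least $1-\eta$,
\[
\|\check F-F^*\|^2\le C\log(2/\eta)\,n^{-\tau/\{k(p+2+2\tau)\}}.
\]
\end{itemize}
\end{corollary}

These are the bound and the rates stated by KS. We now come to the main
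theorem. Its proof does not use Theorem \ref{risk}, and uses A2 only to ensure
that $\rho$ is bounded.

\begin{theorem}\label{sel}
Assume A1--A6. Let $s\to0$, $\lambda\to0$ and $\sqrt n\,s^{p+2}\to\infty$, as
is the case for \eqref{tune}. Then $P(\calA^*\subseteq\hat\calA)\to1$. If
moreover
\begin{equation}\label{w}
\frac{s\lambda}{\nu}\min_{\ell>p_0}\theta_\ell\to\infty,
\end{equation}
then $P(\hat\calA=\calA^*)\to1$.
\end{theorem}

In case (H), condition \eqref{w} is weaker than \eqref{ksw}. In case (C), it is
weaker than \eqref{ksw} with the left side divided by $\sqrt n$. The weights
may depend on the data, in which case \eqref{w} is understood in probability.

\section{Counterexamples}\label{sec4}
The proofs of KS lose the factor $\sqrt n$ twice. For the risk bound, a bound
on the coefficient norm is used as a bound on the RKHS norm. For selection, a
column of $\mathbf K$ is treated as having length at most $1$, whereas its
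length can be $\sqrt n$. Neither gap can be closed without changing the
statement. Both examples below concern case (C). They satisfy A1--A7 and, for
the logistic loss, every assumption printed in KS.

\begin{proposition}\label{ce1}
Let $L$ be the logistic or the squared hinge loss, and let $p=6$ and
$0<\tau<1/2$. Let $Z$ have a $C^\infty$ density on $\RR$ that is positive
exactly on $(-1,1)$. Let $X_1,X_3,\dots,X_6$ be uniform on $[0,1]$, independent
of each other and of $Z$. Put
\[
f^*(x)=\tfrac12\cos x_1,\qquad X_2=\tfrac12\cos X_1+Z,\qquad
K(x,u)=\tfrac12\{1+\cos(x_1-u_1)\},
\]
where subscripts denote coordinates and $\zeta$ is determined by $f^*$. Choose
\eqref{tune}, $\theta_0=\theta_1=1$, and
$\theta_\ell=(\log n)/(\lambda s^{p+2})$ for $\ell\ge2$. Then \eqref{ksw}
holds and $s<\lambda$, but $P(\hat\calA=\calA^*)\to0$.
\end{proposition}

Here $X_2$ is a noisy copy of the signal. It absorbs a small part of the bias
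of the local linear fit, and the penalty is too weak to prevent this.

\begin{proposition}\label{ce2}
Let $L$ be the logistic loss, $p=p_0=1$, $X$ uniform on $[0,1]$,
$f^*(x)=(x-\frac12)_+^3$ and $\theta_0=\theta_1=1$. For any fixed
$0<s<\lambda\le1$, there is a continuous kernel satisfying A4 for which
$\|\hat F-F^*\|\to\infty$ in probability.
\end{proposition}

In this example \eqref{ksw} is vacuous. The risk bound printed in KS stays
bounded as $n\to\infty$, because $L_R\le1$ and $M_R\le C(1+R)$. It therefore
fails for every constant that does not depend on $n$.

\section{Conclusion}\label{sec5}
Selection consistency of gradient learning reduces to a finite-dimensional
uniform law of large numbers and a stationarity condition. The kernel enters
only through \eqref{nu} and a ridge approximation of $F^*$. The counterexamples
use specially chosen kernels, so they leave open whether the printed statements
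hold for a particular kernel such as the Gaussian. We also do not claim that
the power of $s$ in \eqref{w} is optimal.

\appendix
\section{Appendix}
We use two textbook bounds \citep[Sections 3 and 4]{bbl}; see also \citet{bm}.
Each holds with probability at least $1-\eta$ and with an absolute constant
$C$. Theorem \ref{sel} needs only the first.
\begin{itemize}
\item[(VC)] Over a class of sets $S$ of VC dimension $V$,
\[
\sup_S|\Pn(S)-\PP(S)|\le C\sqrt{(V+\Lambda)/n}.
\]
\item[(Rad)] If $K(x,x)=1$ and a fixed function $\gamma(x,t)\in[0,1]$ is
$2$-Lipschitz in $t$, then for each fixed $r>0$,
\[
\sup_{\|h\|_K\le r}(\PP-\Pn)\,\gamma(\cdot,h(\cdot))
\le C(r+\sqrt\Lambda)/\sqrt n.
\]
\end{itemize}
We also use the elementary inequalities
\begin{equation}\label{elem}
\psi(ab)\ge\psi(a)\psi(b),\qquad \psi(a+b)\le2\psi(a)+2b^2,\qquad
\int\omega_s(x-u)|x-u|^j\rho(x)\,dx\le C_js^{j-2}.
\end{equation}
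The last holds for $j\ge0$ because $\rho$ is bounded.

\subsection{The Basic Inequality}\label{a1}
Let $\kappa=(1-|f^*|)^2$ for the squared hinge loss, and $\kappa=1$ otherwise.
We first check that truncating the loss preserves its curvature.

\begin{lemma}\label{loss}
For each $T>0$ there is $M$ such that $\bar L=\min(L,M)$ equals $L$ on
$[-T,T]$, and $e_x(t)=E\{\bar L(Yt)\mid X=x\}-\phi_x(f^*(x))$ satisfies
\[
e_x(t)\ge c\,\kappa(x)\,\psi(t-f^*(x))\quad(t\in\RR),\qquad
e_x(t)\le C(t-f^*(x))^2\quad(|t|\le T).
\]
\end{lemma}
\begin{proof}
Take $M\ge L(-T)$. For the squared hinge loss, take also $M\ge4$, and let
$\bar t$ be $t$ clipped to $[-1,1]$. Then
$(y-\bar t)^2\le\bar L(yt)\le(y-t)^2$. Hence
$(\bar t-f^*)^2\le e_x(t)\le(t-f^*)^2$, and it remains to note that
$|\bar t-f^*|\ge\min(|t-f^*|,1-|f^*|)$.

For the other losses, $\phi_x'(f^*)=0$, and $\phi_x''$ lies between positive
constants on bounded intervals. By Taylor's formula and convexity, both bounds
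hold for $\phi_x(t)-\phi_x(f^*)$. Since $\zeta L'(f^*)=(1-\zeta)L'(-f^*)$ and
$f^*$ is bounded, $\min(\zeta,1-\zeta)\ge\zeta_0$ for some $\zeta_0>0$. Take
also $M\ge\{L(0)+1\}/\zeta_0$. If truncation affects $L(t)$ or $L(-t)$, then
$e_x(t)\ge\zeta_0M-L(0)\ge1$.
\end{proof}

Extend $\kappa\rho$ by zero outside $\calX$, and define the uniformly bounded
functions
\[
m_s(u)=\min_{|(w_0,w')|=1}\ \int_{|z|\le1}
\psi(w_0+w'^\top z)\,(\kappa\rho)(u+sz)\,dz .
\]
Let $c_p$ be the same minimum with $\kappa\rho$ replaced by $1$. By
compactness, $c_p>0$.

\begin{lemma}\label{key}
Under A1--A6, with probability at least $1-\eta/2$,
\[
\Pn\{m_s\,\psi(\hat F-F^*)\}+\lambda J(\hat F)\le CB.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a competitor.} For $h\in\HK$ and $\mu>0$, put
$\alpha=(\mathbf K+\mu I)^{-1}(h(x_j))_{j\le n}$ and
$\tilde h=\sum_j\alpha_jK(\cdot,x_j)$. Then $(h-\tilde h)(x_j)=\mu\alpha_j$, so
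$\mu|\alpha|^2=\langle\tilde h,h-\tilde h\rangle_K$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{ridge}
\|\tilde h\|_K\le\|h\|_K,\qquad|\alpha|^2\le\|h\|_K^2/\mu,\qquad
\Pn(h-\tilde h)^2\le\mu\|h\|_K^2/n.
\end{equation}
In case (C), obtain $\tilde F$ by applying this to each $F_\ell^*$ with
$\mu=1+ns^4$, and note that $\mu^{-1/2}\le\min(1,\Delta)$. In case (H), take
$\tilde F=F^*$. In both cases $\tilde F_\ell=0$ for $\ell>p_0$, so
\begin{equation}\label{comp}
s^{-2}\,\Pn|\tilde F-F^*|^2+\lambda J(\tilde F)\le CB.
\end{equation}
Moreover $|a_{u,\tilde F(u)}(x)|\le T$ for all $x,u\in\calX$ and a constant
$T$. Take $\bar L$ from Lemma \ref{loss} for this $T$.

\emph{Step 2: a uniform law.} We have
\[
s^{p+2}\omega_s(x-u)\,\bar L\{ya_{u,v}(x)\}
=\int_0^1\!\!\int_0^M
\mathbf 1\bigl\{e^{-|x-u|^2/(2s^2)}>b,\ L(ya_{u,v}(x))>b'\bigr\}\,db'\,db.
\]
Since $L$ is monotone, each set on the right is an intersection of two
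half-spaces in the variables $(x,|x|^2,y,yx)$. The VC dimension of these sets
is thus bounded in terms of $p$. By (VC), with probability at least $1-\eta/2$,
\[
\sup_{u,v}\bigl|(\Pn-\PP)\,\omega_s(x-u)\bar L\{ya_{u,v}(x)\}\bigr|\le C\Delta.
\]
The inequality
$\hE(\hat F)+\lambda J(\hat F)\le\hE(\tilde F)+\lambda J(\tilde F)$ remains
true with $\bar L$ in place of $L$, because the left side cannot increase and
the right side is unchanged. Now replace each local risk by its population
version, and subtract $\int\omega_s(x-u)\phi_x(f^*(x))\rho(x)\,dx$ from it.
With $I_u(v)=\int\omega_s(x-u)\,e_x(a_{u,v}(x))\,\rho(x)\,dx$, we obtain
\begin{equation}\label{basic}
\frac1n\sum_jI_{x_j}\{\hat F(x_j)\}+\lambda J(\hat F)
\le\frac1n\sum_jI_{x_j}\{\tilde F(x_j)\}+\lambda J(\tilde F)+C\Delta.
\end{equation}

\emph{Step 3: the two sides.} Put $w=v-F^*(u)$. By A1, $a_{u,v}(x)-f^*(x)$
differs from $a_{u,w}(x)$ by at most $c_1|x-u|^2$. For $v=\tilde F(u)$,
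Lemma \ref{loss} and \eqref{elem} give $I_u(v)\le C(s^{-2}|w|^2+s^2)$. By
\eqref{comp}, the right side of \eqref{basic} is therefore at most $CB$.

For arbitrary $v$, use the lower bound in Lemma \ref{loss} and \eqref{elem},
and keep only the points $x=u+sz$ with $|z|\le1$. This gives
\[
I_u(v)+Cs^2
\ge cs^{-2}\int_{|z|\le1}\psi(w_0+sw'^\top z)\,(\kappa\rho)(u+sz)\,dz
\ge cs^{-2}\psi(s|w|)\,m_s(u)\ge c\,\psi(w)\,m_s(u),
\]
where the second inequality uses $|(w_0,sw')|\ge s|w|$. Substituting this in
the left side of \eqref{basic} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{risk} and Corollary \ref{cor}}\label{a2}
\begin{proof}[Proof of Theorem \ref{risk}]
Let $G$ be the set of $u\in\calX$ with
$\operatorname{dist}(u,\partial\calX)\ge s$ and $\rho(u)\ge(1+c_2)s^\tau$.
By A2 and A7, $\PP(G^c)\le Cs^\tau$, and $m_s\ge cs^\tau$ on $G$.
Lemma \ref{key} and \eqref{nu} give
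\[
\Pn\{\mathbf 1_G\,\psi(\hat F-F^*)\}\le Cs^{-\tau}B,\qquad
\max_\ell\|\hat F_\ell\|_K\le r:=C\nu(\beta+\sqrt\beta).
\]
Apply (Rad) to $\gamma(x,t)=\mathbf 1_G(x)\psi(t-F^*_\ell(x))$ at level
$\eta/(2p+2)$, and sum over $\ell$. With probability at least $1-\eta$,
\[
\PP\,\psi(\hat F-F^*)\le C\min\{1,\ s^\tau+s^{-\tau}B+r/\sqrt n\}.
\]
This proves case (C), where we may assume $\beta\le1$. In case (H) we have
$\beta\ge1$, so $r\le C\beta$ and $|\hat F-F^*|^2\le C\beta^2\psi(\hat F-F^*)$
pointwise. This settles the case $B>1$. If $B\le1$, then
$\lambda\sqrt n\ge s^{p+2}\sqrt n\ge1$, and hence $r/\sqrt n\le CB$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In case (C), $|\check F-F^*|^2\le C\psi(\hat F-F^*)$. So in both cases we need
only bound the right sides in Theorem \ref{risk}.

(i) By \eqref{RE}, $R\gtrsim1+\Delta/\lambda$ and
$\mathscr E\gtrsim\lambda+R\Delta\gtrsim B$. Case (H) follows from
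$\beta\lesssim R$ and
$\beta B\lesssim\lambda+\Delta^2/\lambda\lesssim\mathscr E$. In case (C),
$s<\lambda$ gives
$(\lambda s^{p+2})^{-1/2}+\Lambda\ge\lambda^{-2}+\Lambda\ge\sqrt\Lambda/\lambda$.
Hence $R^2\gtrsim1+\Delta/\lambda^2\ge\beta/\lambda$, and so
$\sqrt\beta\lesssim R\sqrt\lambda\le R^2s^\tau+\lambda s^{-\tau}$.

(ii) Under \eqref{tune}, $\Delta\le\sqrt\Lambda\,s^{4\tau}$. In case (C),
$B\le2\sqrt\Lambda\,s^{4\tau}$. In case (H), either $\Delta\le\lambda$ and
$B\le3\lambda$, or $\beta^2\le9\Delta^2/\lambda^2\le9\Lambda s^\tau$. Each
alternative yields the bound $C\Lambda s^\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{sel}}\label{a3}
\begin{proof}
First let $1\le\ell\le p_0$. For fixed $\eta$ we have $B\to0$. On the event of
Lemma \ref{key}, $\hat F_\ell=0$ implies $\Pn\{m_s\psi(F^*_\ell)\}\le CB$. On
the other hand, $m_s\to c_p\kappa\rho$ at every Lebesgue point of $\kappa\rho$.
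Chebyshev's inequality and dominated convergence give
\[
\Pn\{m_s\psi(F^*_\ell)\}\to c_p\int\kappa\,\psi(F^*_\ell)\,\rho^2\,dx
\quad\text{in probability}.
\]
The limit is positive by A6. For the squared hinge loss, we use here that
$\nabla f^*=0$ almost everywhere on the level sets $\{f^*=\pm1\}$, namely at
their density points. Since $\eta$ is arbitrary, $P(\hat F_\ell=0)\to0$.

Next let $\ell>p_0$. The derivative of $\hE$ at $\hat F$, in the direction $h$
in component $\ell$, is
\begin{equation}\label{score}
S_\ell(h)=\frac1{n^2}\sum_{i,j}\omega_s(x_i-x_j)\,
y_iL'\{y_ia_{x_j,\hat F(x_j)}(x_i)\}\,h(x_j)\,(x_{i\ell}-x_{j\ell}).
\end{equation}
Put $W_m=n^{-2}\sum_{i,j}\omega_s(x_i-x_j)|x_i-x_j|^m$. By \eqref{elem},
$EW_2\le C$ and $EW_0\le Cs^{-2}+1/(ns^{p+2})=O(s^{-2})$. Comparison with $F=0$
gives $\hE(\hat F)\le L(0)W_0$. If $\hat F_\ell$ is replaced by
$t\hat F_\ell$, then \eqref{est} is stationary at $t=1$. Hence, by the
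Cauchy--Schwarz inequality, A3 and \eqref{nu},
\[
\lambda\theta_\ell N(\hat F_\ell)=-S_\ell(\hat F_\ell)
\le\|\hat F_\ell\|_\infty\{c_L\hE(\hat F)W_2\}^{1/2}
\le\nu N(\hat F_\ell)\{c_LL(0)W_0W_2\}^{1/2}.
\]
The last factor is $O_P(1/s)$. By \eqref{w}, $N(\hat F_\ell)=0$ with
probability tending to one.
\end{proof}

\subsection{Proof of Proposition \ref{ce1}}
\begin{proof}
Here $\HK=\operatorname{span}(1,\cos x_1,\sin x_1)$ and $\calA^*=\{1\}$. The
density is Lipschitz on $\calX$, whose boundary is piecewise smooth, so A1--A7
hold. Also $n^{-1/2}s^{-(p+2)}\le s^{4+3\tau}$. Since $\HK$ is
finite-dimensional, compactness and \eqref{elem} give
$\PP\,\psi(h)\ge c\,\psi(\|h\|_K)$. By Theorem \ref{risk}, $\hat F\to F^*$ in
$\HK^{p+1}$ in probability.

\emph{Step 1: the scores are small.} Write $K(x,u)=\Phi(x)^\top\Phi(u)$ with
$\Phi(x)\in\RR^3$. The function $h=b^\top\Phi$ is represented by the
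coefficients $\alpha_i=n^{-1}\Phi(x_i)^\top(\Pn\Phi\Phi^\top)^{-1}b$, so
$N(h)=O_P(n^{-1/2})$. Define $S_0$ by omitting the last factor in
\eqref{score}. Optimality gives
\[
|S_0(h)|\le\lambda N(\hat F_0)N(h),\qquad
|S_\ell(h)|\le\lambda\theta_\ell N(h)\quad(\ell=1,2).
\]
By Lemma \ref{key}, $\lambda N(\hat F_0)=O_P(1)$. All three scores are
therefore $o_P(s^4)$.

Replace $\hat F$ in \eqref{score} by $F$ in a fixed ball of $\HK^{p+1}$. The
summands are bounded by $Cs^{-(p+2)}$, and are Lipschitz in $F$ with the same
constant. Apply the bounded differences inequality on an $n^{-1/2}$-net of the
ball, which has polynomial size in $n$. Uniformly in $F$, each score then
differs from the mean of an off-diagonal summand by
$O_P(n^{-1/2}s^{-(p+2)}\sqrt{\log n})=o_P(s^4)$.

Suppose that $P(\hat\calA=\{1\})\not\to0$. Along a subsequence there are then
nonrandom $F=(F_0,F_1,0,\dots,0)\to F^*$ such that, uniformly for $h$ in
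bounded subsets of $\HK$,
\begin{equation}\label{pop}
\langle r\,h(U)\rangle=o(s^4),\qquad
\langle r\,h(U)(X_\ell-U_\ell)\rangle=o(s^4)\quad(\ell=1,2).
\end{equation}
Here $U$ is an independent copy of $X$,
$\langle\xi\rangle=E\{\omega_s(X-U)\xi\}$, $t=a_{U,F(U)}(X)$ and
$r=\phi_X'(t)$. Both $t$ and $r$ depend only on $(X_1,U_1)$. Since
$|a_{U,F^*(U)}(X)|\le1/\sqrt2$, eventually $|t|<1$. For either loss, $r$ is
then $t-f^*(X)$ times a factor in $[c,C]$. Put
\[
d=f^*(X)-f^*(U)\in[-\tfrac12,\tfrac12],\qquad V=\langle r\,(t-f^*(X))\rangle.
\]

\emph{Step 2: an upper bound on $V$.} We have $X_2-U_2=d+Z-Z'$, where $Z'$ is
an independent copy of $Z$. The density $q$ of $Z-Z'$ is smooth, even, and
positive on $(-2,2)$. Also $q''(0)=-\int(q_Z')^2<0$, where $q_Z$ is the density
of $Z$. The even functions
\[
k_s(b)=s^{-1}Ee^{-(b+Z-Z')^2/(2s^2)}=\int e^{-z^2/2}q(b-sz)\,dz
\]
converge uniformly to $\sqrt{2\pi}\,q$, together with all their derivatives.
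Thus $-k_s'(b)/k_s(b)=\gamma_sb+O(|b|^3)$ uniformly for $|b|\le\frac12$, and
$\gamma_s$ has a positive limit. Integrating out $Z$ and $Z'$ gives
\[
\langle r\,(X_2-U_2)\rangle=-s^2\langle r\,k_s'(d)/k_s(d)\rangle
=s^2\gamma_s\langle rd\rangle+O\bigl(s^2\langle|r||d|^3\rangle\bigr).
\]
By \eqref{elem},
$\langle|r||d|^3\rangle\le\langle r^2\rangle^{1/2}\langle d^6\rangle^{1/2}
\le Cs^2\sqrt V$. So \eqref{pop} with $\ell=2$ and $h=1$ gives
$|\langle rd\rangle|\le o(s^2)+Cs^2\sqrt V$. The other two relations in
\eqref{pop} give $\langle r\,(t-f^*(U))\rangle=o(s^4)$. Therefore
\begin{equation}\label{V}
V=\langle r\,(t-f^*(U))\rangle-\langle rd\rangle\le o(s^2)+Cs^2\sqrt V.
\end{equation}

\emph{Step 3: a lower bound on $V$.} The second derivative of $\frac12\cos$ is
bounded away from zero on $[0,1]$. Taking second differences with step $s/3$
shows that $\int_u^{u+s}(a-\frac12\cos)^2\ge cs^5$ for every affine function
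$a$ and every $u\in[0,1-s]$. Integrating out coordinates $2,\dots,6$ and using
$k_s(d)\ge c$, we find
\[
V\ge cs^{-3}\int_0^{1-s}\!\int_{u_1}^{u_1+s}
(t-\tfrac12\cos x_1)^2\,dx_1\,du_1\ge cs^2.
\]
Dividing \eqref{V} by $V$ now gives $1\le o(1)+Cs$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{ce2}}
\begin{proof}
In this proof constants may depend on the fixed $s$ and $\lambda$. The function
$Q_u(v)=E\hat Q_u(v)$ is smooth in $(u,v)$ and has a positive definite Hessian
in $v$. It is Lipschitz and coercive in $v$, uniformly in $u$. It therefore has
a unique minimizer $F^s(u)$, which is continuous in $u$. We have $F^s(u)\ne0$,
because
\[
\partial_{v_0}Q_u(0)=\int_0^1\omega_s(x-u)\{\tfrac12-\zeta(x)\}\,dx<0.
\]
So some component $F^s_\ell$ has no zero on some interval
$(b,b')\subset(0,\frac12)$. Put $\chi(x)=(x-b)^{-1/3}$ on $(b,b')$ and
$\chi=0$ elsewhere. Then $\chi\in L^2\setminus L^\infty$ and
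$\int\chi F^s_\ell\ne0$.

\emph{Step 1: the kernel.} The space $W=\{h\in C[0,1]:\int\chi h=0\}$ contains
$f^*$ and its derivative. It is dense in $L^1$, being the null space of a
functional that is unbounded for the $L^1$ norm. Let $h_1,h_2,\dots$ be
uniformly dense in $\{h\in W:\|h\|_\infty\le1\}$ and include $f^*$ and its
derivative. Define
\[
K_0(x,u)=\sum_{j\ge1}4^{-j}h_j(x)h_j(u),\qquad q(x)=\sqrt{1-K_0(x,x)},\qquad
\vartheta(x)=2\pi\,\frac{\int_0^xq\chi}{\int_0^1q\chi},
\]
and $K(x,u)=K_0(x,u)+q(x)q(u)\cos\{\vartheta(x)-\vartheta(u)\}$. This is a
continuous kernel with $K(x,x)=1$, and $\HK$ contains every $h_j$. Hence A4
holds and $\HK$ is dense in $L^1$. Since $q\chi$ is a constant multiple of
$\vartheta'$, we have $\int\chi(x)K(x,u)\,dx=0$ for all $u$. Thus
$\HK\subset W$.

\emph{Step 2: convergence in measure.} By the law of large numbers,
$\hat Q_u(v)\to Q_u(v)$ uniformly on compact sets of $(u,v)$. Strong convexity
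of $Q_u$ on $|v-F^s(u)|\le1$, and convexity of $\hat Q_u$ beyond this ball,
give
\[
\hat Q_u(v)\ge Q_u\{F^s(u)\}+c\,\psi(v-F^s(u))-o_P(1)
\]
uniformly in all $u$ and $v$. For any fixed $F\in\HK^2$, the ridge fit
\eqref{ridge} with $\mu=\sqrt n$ shows that the minimum of \eqref{est} is at
most $\int Q_u\{F(u)\}\,du+o_P(1)$. By density in $L^1$, the same holds with
$F^s$ in place of $F$. Comparing the two bounds yields
\[
c\,\Pn\psi(\hat F-F^s)+\lambda J(\hat F)=o_P(1).
\]
In particular $\|\hat F_\ell\|_K=o_P(\sqrt n)$ by \eqref{nu}. Applying (Rad)
with $r=\epsilon\sqrt n$ and letting $\epsilon\downarrow0$, we get
$\PP\,\psi(\hat F_\ell-F_\ell^s)=o_P(1)$.

\emph{Step 3: divergence in $L^2$.} For every $A<\infty$, the infimum of
$\PP\,\psi(h-F^s_\ell)$ over $h\in W$ with $\|h\|\le A$ is positive. Otherwise
an $L^2$-bounded sequence in $W$ would converge to $F^s_\ell$ in measure, hence
weakly in $L^2$, and this would force $\int\chi F^s_\ell=0$. As
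$\hat F_\ell\in W$, Step 2 gives $P(\|\hat F_\ell\|\le A)\to0$.
\end{proof}

\end{document}
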